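# Regression with Mixed-Norm Data Terms from a Nearly Optimal Number of Adaptive Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A mixed norm in the data term of a regression problem accounts for noise that is structured in groups. We determine, up to logarithmic factors, how many entries of the observation must be read in the worst case to solve such a problem within a constant factor. Consider a mixed norm with a fixed number of levels and exponents in $[1,r]$, where $2\le r<\infty$, and any dictionary with $d$ atoms. A randomized adaptive strategy reads $O(d^{r/2})(\varepsilon^{-1}\log 2d)^{O(1)}$ entries and, with probability at least $1-\varepsilon$, estimates the signal with an error of at most $2+\varepsilon$ times the norm of the noise. Neither the exponent $r/2$ nor the factor $2$ can be lowered over this class of norms. Unlike in $\ell_p$ regression, adaptivity can save a power of $d$. For the $\ell_{p,q}$ norm with $p<q$, some dictionaries force non-adaptive strategies to read of the order of $d^{(p+q)/(2p)}$ entries. For the elitist norm $\ell_{1,2}$ this is $d^{3/2}$, against a nearly linear adaptive cost. We bound the number of entries read, not the computing time.

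*Key words:* Mixed norms, Active regression, Adaptive sampling, Elitist lasso, Tensor powers

## 1. Introduction

Mixed norms are a standard way of expressing that coefficients come in groups. For a doubly indexed vector, one sets

$$\|y\|_{p,q}=\Big(\sum_k\Big(\sum_\ell|y_{k,\ell}|^p\Big)^{q/p}\Big)^{1/q}.$$

Kowalski [12] studied these norms as penalties, with particular attention to the *elitist* norms $\ell_{1,q}$. He closed by proposing three extensions: more than two levels of indices, sums of mixed norms, and mixed norms in the data term as a model for non-Gaussian noise.

This paper treats the three together. We are given a dictionary $A$ with $d$ columns and an observation

$$y=Ax+b ,$$

where the noise $b$ is arbitrary and is measured in a mixed norm $\|\cdot\|$. The number of entries of $y$ may be huge, and each one is costly to acquire. How many must be read to estimate $Ax$ with an error comparable to $\|b\|$?

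For the $\ell_p$ norms the answer is $d^{\max(1,p/2)}$ up to logarithms [4,5,14,15]. One draws the entries in advance, reweights them, and solves the reduced problem. Both parts of this recipe break down for mixed norms. When $p\ne q$, a reweighted subset that preserves the norm may need of the order of $d^2$ entries (Proposition 6). When $p<q$, any choice of entries made in advance may need of the order of $d^{(p+q)/(2p)}$ entries, whatever the estimator (Theorem 2).

Our main result, Theorem 1, shows that adaptivity removes these losses. For every mixed norm with a fixed number of levels and exponents in $[1,r]$, $r\ge2$, reading $O(d^{r/2})(\varepsilon^{-1}\log 2d)^{O(1)}$ entries yields, with probability at least $1-\varepsilon$, an estimate $\hat x$ such that

$$\|A\hat x-Ax\|\le(2+\varepsilon)\|b\| .$$

The bound depends neither on the number of groups nor on their sizes, and nothing is assumed about $A$. For exponents in $[1,2]$, mixed-norm regression within a constant factor therefore needs no more observations than least squares, up to logarithms.

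The proof associates with $y$ a probability distribution $\nu_y$ on the entries, which describes where the norm of $y$ is located. On the part of $y$ that the dictionary explains, $t$ samples of $\nu_y$ allow one to produce further samples at a cost of about $(d/t)^{r/2}$ entries each. This rests on two facts: a tensor power of a mixed norm is again a mixed norm, and the $t$-th symmetric power of the signal space has dimension at most $(2\mathrm e d/t)^t$ for $t\le d$. Doubling $t$ from $1$ to $d$ then costs about $d^{r/2}$ entries at most per step.

Section 2 defines the norms and reviews earlier work. Section 3 shows how to locate the signal, and Section 4 how to estimate it. Section 5 gives the lower bounds.

## 2. Mixed norms

Throughout, $m\ge1$ is an integer and $r\ge2$ is a real number. We write $1_Hy$ for the vector equal to $y$ on $H$ and to zero elsewhere.

**Definition 1.** *Consider a finite rooted tree whose leaves form a set $I$ and all lie at distance $m$ from the root. Each internal node $v$ carries an exponent $p_v\in[1,r]$. For $y\in\mathbb R^I$, put $\|y\|_{[i]}=|y_i|$ at a leaf $i$, and*

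$$\|y\|_{[v]}=\Big(\sum_{u\text{ child of }v}\|y\|_{[u]}^{p_v}\Big)^{1/p_v}$$

*at an internal node. The mixed norm $\|y\|$, with $m$ levels, is the value at the root.*

The height of a node is its distance to the leaves below it. The norm $\ell_{p,q}$ has two levels, with exponent $p$ at height 1 and exponent $q$ at the root.

**Remark 1.** *Since $A$ is arbitrary, the definition covers several other cases. Weights are obtained by rescaling rows of $A$ and entries of $y$, and overlapping groups by repeating them. A sum of mixed norms adds one level with exponent 1. A complex entry is a node with exponent 2 and two real leaves.*

**Definition 2.** *Let $y\ne0$. Start at the root, and move from a node $v$ to its child $u$ with probability $\nu_y(u|v)=(\|y\|_{[u]}/\|y\|_{[v]})^{p_v}$. The law $\nu_y$ of the leaf reached is the energy distribution of $y$.*

**Lemma 1.** *Let $y\ne0$, $f\in\mathbb R^I$ and $H\subset I$. Then*

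$$\sum_{i:\,y_i\neq0}\nu_y(i)\frac{|f_i|}{|y_i|}\le\frac{\|f\|}{\|y\|},\tag{1}$$

$$\nu_y(H)\le\frac{\|1_Hy\|}{\|y\|}\le\nu_y(H)^{1/r^m}.\tag{2}$$

*Moreover, if numbers $\alpha_G\ge0$, indexed by the subsets of $I$, satisfy $\sum_{G\ni i}\alpha_G\le1$ for all $i$, then*

$$\sum_G\alpha_G\|1_Gf\|^r\le\|f\|^r.\tag{3}$$

**PROOF.** For (1) we may assume that $f$ vanishes where $y$ does. On the nodes where $\|y\|_{[v]}>0$, put $g_v=\|f\|_{[v]}/\|y\|_{[v]}$, so that $g_v^{p_v}=\sum_u\nu_y(u|v)g_u^{p_v}$. Jensen's inequality gives $g_v\ge\sum_u\nu_y(u|v)g_u$. This proves (1), and the left half of (2) follows with $f=1_Hy$.

For that choice of $f$, all $g_v$ are at most 1, so $g_v^r\le\sum_u\nu_y(u|v)g_u$. Induction and concavity give $g_v\le\nu_y(H|v)^{1/r^j}$ at height $j$, which completes (2).

For $h\ge0$, the functions $\Gamma_v(h)=\|h^{1/r}\|_{[v]}^r$ satisfy $\Gamma_v=(\sum_u\Gamma_u^{p_v/r})^{r/p_v}$. They are nondecreasing and positively homogeneous. Since $p_v/r\le1$, they are also superadditive. Applying this to $h=\sum_G\alpha_G1_G|f|^r\le|f|^r$ gives (3). ∎

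A *strategy* knows $A$ and the norm, may use randomness, reads entries of $y$, and returns $\hat x$. The vector $y$ is fixed before the random choices are made. A *round* is a set of positions chosen together. The strategy is *non-adaptive* if it has a single round.

### 2.1. *Earlier work on sampling*

#### 2.1.1. *Active regression and sparsification*

For least squares, $O(d)$ entries give a constant-factor approximation (Chen and Price [5]). The $\ell_1$ case is due to Chen and Dereziński [4] and to Parulekar, Parulekar and Price [15]. Musco, Musco, Woodruff and Yasuda [14] obtained the optimal exponent $\max(1,p/2)$ for $\ell_p$. All these strategies are non-adaptive, and those for $p\neq2$ build on the change of density used by Bourgain, Lindenstrauss and Milman [3].

For mixed norms, the published results we know select whole groups. Up to logarithms, $d^{2-1/q}$ reweighted groups preserve $\|Ax\|_{p,q}$ when $1\le q\le2$ (Jambulapati, Lee, Liu and Sidford [11]), and $d^{\max(1,q/2)}$ groups suffice when $2\le p<\infty$ (Manoj and Ovsiankin [13]). A group can be arbitrarily large. Subsampling inside each retained group leaves about $d^2$ entries for $\ell_{2,1}$ and $d^{5/2}$ for $\ell_{1,2}$.

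#### 2.1.2. *Adaptivity, and the tools used here*

Heinrich [9,10] proved that adaptivity can help polynomially in randomized integration and approximation over unit balls of mixed-norm spaces. His algorithms estimate the norms of the rows and then concentrate on the large ones. Algorithm 2 uses the same idea. The new difficulty is that the groups may be far too numerous to be visited, so their positions must be predicted from the dictionary.

Proposition 1 is a form of Pietsch domination [16]. Exploiting the small dimension of symmetric powers is a device used by Alon [1] and Barvinok [2]. Algorithm 1 adapts the "specialists" of Freund et al. [8] and the passage from sequential prediction to estimation of Yang and Barron [17]. Algorithm 3 is a minimum distance estimator in the sense of [7].

## 3. Locating the signal

Let $E\subset\mathbb R^I$ be the range of $A$, which we may assume nonzero. Fix an integer $L\ge C_0\log(2d)$, where $C_0=C_0(m,r)$ is large, and put $\gamma=1/L$. The notation $L^{O(1)}$ stands for a quantity bounded by a power of $L$ that depends only on $m$ and $r$.

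Our aim is a sampling distribution such that, on any set of small probability, replacing $y$ by zero hardly increases its distance to the signal.

### 3.1. *A reference measure on tuples of entries*

**Proposition 1.** *Consider a mixed norm with any number of levels and exponents in $[1,r]$, and a subspace $F$ of dimension at most $D$, where $D\ge1$. There is a strictly positive probability $\Pi$ on the leaves such that, for all $f\in F$ and all sets $G$ of leaves,*

$$\|1_Gf\|^r\le2D^{r/2}\,\Pi(G)\,\|f\|^r .$$

**PROOF.** Let $c_G=\max\{\|1_Gf\|:f\in F,\ \|f\|\le1\}$. It is enough to find a nonnegative measure of mass at most $D^{r/2}$ that gives each $G$ a mass of at least $c_G^r$. We can then add a uniform measure to reach the mass $2D^{r/2}$, and normalize.

By linear programming duality, we must show that

$$S:=\sum_G\alpha_Gc_G^r\le D^{r/2}$$

for all $(\alpha_G)$ as in (3). Keep only the sets with $\alpha_Gc_G>0$. For each of them, choose a unit vector $f_G\in F$ and a linear form $\phi_G$ such that $\phi_G(f_G)=c_G$ and $|\phi_G(f)|\le\|1_Gf\|$ for all $f$. Hölder's inequality and (3) give

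$$Q(f):=\sum_G\alpha_Gc_G^{r-2}\phi_G(f)^2\le S^{1-2/r}\|f\|^2 .$$

Consider the orthogonal projector onto the space of vectors $\big((\alpha_Gc_G^{r-2})^{1/2}\phi_G(f)\big)_G$, $f\in F$. Its trace is at most $D$. Testing on $f_G$ shows that its diagonal entry at $G$ is at least $\alpha_Gc_G^r/Q(f_G)$. Hence $S^{2/r}\le D$. ∎

For $y\ne0$ and $z\in E\setminus\{0\}$, we write

$$\nu=\nu_y,\qquad \Omega=\Big\{i:\frac{|z_i|}{\|z\|}\ge\gamma\frac{|y_i|}{\|y\|}\Big\},\qquad B_t=2\Big(\frac{2\mathrm e d}{\gamma^2t}\Big)^{r/2}.$$

The vector $z$ and the set $\Omega$ appear only in the analysis.

**Corollary 1.** *For each integer $1\le t\le d$ there is a strictly positive probability $\Pi_t$ on $I^t$, independent of $y$ and $z$, such that*

$$\nu^{\otimes t}(G)^r\le B_t^{\,t}\,\Pi_t(G)\qquad\text{for all }G\subset\Omega^t.\tag{4}$$

**PROOF.** Replace every leaf by a copy of the original tree, and do so $t-1$ times. This defines a mixed norm on $\mathbb R^{I^t}$ with exponents in $[1,r]$. For this norm, $\|y^{\otimes t}\|=\|y\|^t$, and the energy distribution of $y^{\otimes t}$ is $\nu^{\otimes t}$.

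The span of $\{u^{\otimes t}:u\in E\}$ has dimension at most $\binom{d+t-1}{t}\le(2\mathrm e d/t)^t$. Let $\Pi_t$ be given by Proposition 1 for this subspace. For $G\subset\Omega^t$, the left half of (2) gives

$$\nu^{\otimes t}(G)\le\frac{\|1_Gy^{\otimes t}\|}{\|y\|^t}\le\gamma^{-t}\frac{\|1_Gz^{\otimes t}\|}{\|z\|^t},$$

and (4) follows. ∎

### 3.2. *Learning from contaminated samples*

Suppose we receive random leaves, of which only a small and unidentified fraction comes from $\nu$. The next algorithm lets every subsequence predict the following leaf.

For a sequence $T$ of fewer than $t$ leaves, let $\Pi_t(\cdot|T)$ be the conditional law of the next coordinate under $\Pi_t$. For longer sequences, let it be uniform. For a set $S$ of times, $i_S$ denotes the subsequence $(i_a)_{a\in S}$.

**Algorithm 1.** *Input: integers $t,R\ge1$ with $t\le d$, and leaves $i_1,\dots,i_{Rt}$.*

*Set $W(\emptyset)=1$. For $a=1,\dots,Rt$, with $S$ ranging over the subsets of $\{1,\dots,a-1\}$, define*

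$$\pi_a=\frac{\sum_SW(S)\,\Pi_t(\cdot|i_S)}{\sum_SW(S)},\qquad W(S\cup\{a\})=W(S)\,\frac{\Pi_t(i_a|i_S)}{R\,\pi_a(i_a)} .$$

*Return $\pi=\pi_a$ for a uniformly random $a$.*

**Proposition 2.** *Let $0<\beta\le1$ and $\Omega'\subset\Omega$. Suppose that the $i_a$ are independent, with a common law $\lambda$ satisfying $\lambda\ge\beta\nu$ on $\Omega'$. Put $J_t=(\mathrm eR)^{2r+1}B_t$. Then $\pi$ is strictly positive and*

$$\mathbb E\,\nu\{i\in\Omega':\nu(i)>J_t\pi(i)\}\le\frac2{\beta R}.$$

**PROOF.** Positivity is inherited from $\Pi_t$. Each step multiplies the total weight by exactly $1+1/R$, so all weights are at most $\mathrm e^t$. For every set $S$ of $t$ times, this means that

$$\Pi_t(i_S)\le(\mathrm eR)^t\prod_{a\in S}\pi_a(i_a).\tag{5}$$

Given the leaves, mark each time $a$ independently with probability $\beta\nu(i_a)1_{\Omega'}(i_a)/\lambda(i_a)$. Call $a$ a *surprise* if it is marked and $\nu(i_a)>J_t\pi_a(i_a)$. Let $X$ be the number of surprises.

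If $S$ consists of $t$ surprises, then by (5) the tuple $i_S$ belongs to the deterministic set

$$G=\{T\in\Omega^t:\Pi_t(T)\le(\mathrm eR/J_t)^t\,\nu^{\otimes t}(T)\}.$$

We have $\Pi_t(G)\le(\mathrm eR/J_t)^t$, so (4) gives $\nu^{\otimes t}(G)\le(\mathrm eR)^{-2t}$. For a fixed $S$, the probability that all its times are marked and that $i_S\in G$ is at most $\nu^{\otimes t}(G)$. There are at most $(\mathrm eR)^t$ sets $S$. Therefore $\mathbb P(X\ge t)\le1/R$, and since $X\le Rt$, we get $\mathbb EX\le2t$.

On the other hand, $\pi_a$ depends only on the earlier leaves, so

$$\mathbb EX=\beta\sum_a\mathbb E\,\nu\{i\in\Omega':\nu(i)>J_t\pi_a(i)\}.$$

Dividing by $\beta Rt$ concludes the proof. ∎

### 3.3. *Producing the samples*

The value $\nu(i)$ involves the norms of all the groups containing $i$, so reading $y_i$ does not reveal it. We estimate these norms recursively.

Let $\pi$ be a strictly positive probability on $I$, and let $\pi(u|v)$ denote the transition probabilities that it induces on the tree. Let $J\ge1$ and $0<\eta<1$.

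**Algorithm 2.** *Choose uniformly a budget, that is, a vector $(n_1,\dots,n_m)\in\{1,2,4,\dots\}^m$ with product at most $J(2/\eta)^m$. Return the leaf given by* Probe(root).

*The procedure* Probe$(v)$ *returns a value and a leaf. At a leaf $i$, it reads $y_i$ and returns $(|y_i|,i)$. At a node $v$ of height $j\ge1$, it performs $\lceil r\rceil$ independent trials of the following form.*

1. *Draw children $u_1,\dots,u_{n_j}$ independently from $\pi(\cdot|v)$. Run* Probe *independently on each, obtaining $(Y_s,i_s)$.*
2. *Put $\xi_s=Y_s^{p_v}/(n_j\pi(u_s|v))$ and $\Sigma=\sum_s\xi_s$.*
3. *The value of the trial is $\Sigma^{1/p_v}$. Its leaf is $i_s$, where $s$ is chosen with probability $\xi_s/\Sigma$, or arbitrarily if $\Sigma=0$.*

Probe$(v)$ *returns the geometric mean of the values of the trials, together with the leaf of the first trial.*

**Proposition 3.** *There is a constant $c=c(m,r)$ with the following property. Suppose that $J(2/\eta)^m\le2^{L-1}$, and put $\beta=(\eta/(2L^m))^{c+1}$. Algorithm 2 reads at most $\lceil r\rceil^m(2/\eta)^mJ$ entries, in one round. If $y\neq0$, the law $\lambda$ of its output satisfies*

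$$\nu\{i:\nu(i)\le J\pi(i)\ \text{ and }\ \lambda(i)<\beta\nu(i)\}\le(m+1)\eta .$$

**PROOF.** See Appendix A. ∎

### 3.4. *Alternating the two algorithms*

**Proposition 4.** *There are a number $\theta\in(0,1)$ with $1/\theta\le L^{O(1)}$, and a procedure that reads at most $d^{r/2}L^{O(1)}$ entries in at most $\log_2d$ rounds and returns a strictly positive probability $\pi$, such that the following holds. For every $y\in\mathbb R^I$ and $z\in E$, with probability at least $1-1/L$,*

$$\|1_{I\setminus H}\,y-z\|\le\|y-z\|+\gamma(\|y\|+\|z\|)\quad\text{for all }H\text{ with }\pi(H)\le\theta.\tag{6}$$

**PROOF.** Take $\eta=L^{-r^m-3}$, then $\beta$ as in Proposition 3, then $R=\lceil2/(\beta\eta)\rceil$, and finally $J_t$ as in Proposition 2. We have $J_t\le(d/t)^{r/2}L^{O(1)}$. In particular, $J_t(2/\eta)^m\le2^{L-1}$ if $C_0$ is large enough.

Put $\pi^{(1)}=\Pi_1$. For $t=2,4,8,\dots$ up to the largest power of two $t_*\le d$, run Algorithm 2 independently $Rt$ times with $\pi^{(t/2)}$ and $J_{t/2}$. Give the resulting leaves to Algorithm 1, and call its output $\pi^{(t)}$. Return $\pi=\pi^{(t_*)}$. Each stage is one round, and it reads at most $t(d/t)^{r/2}L^{O(1)}\le d^{r/2}L^{O(1)}$ entries.

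Inequality (6) is immediate if $y=0$ or $z=0$. Otherwise, let

$$\ell_t=\nu\{i\in\Omega:\nu(i)>J_t\pi^{(t)}(i)\}.$$

By (4), $\ell_1\le(B_1/J_1)^{1/r}\le\eta$. At stage $t$, condition on the past and put

$$\Omega'=\{i\in\Omega:\nu(i)\le J_{t/2}\pi^{(t/2)}(i),\ \lambda(i)\ge\beta\nu(i)\}.$$

Proposition 3 gives $\nu(\Omega\setminus\Omega')\le\ell_{t/2}+(m+1)\eta$. Proposition 2 then gives $\mathbb E\ell_t\le\mathbb E\ell_{t/2}+(m+2)\eta$. Thus $\mathbb E\ell_{t_*}\le\eta L$. By Markov's inequality, $\ell_{t_*}\le\gamma^{r^m}/2$ with probability at least $1-1/L$. Assume that this holds.

Set $\theta=\gamma^{r^m}/(2J_{t_*})$. Since $t_*>d/2$, we have $1/\theta\le L^{O(1)}$. If $\pi(H)\le\theta$, then

$$\nu(H\cap\Omega)\le\ell_{t_*}+J_{t_*}\theta\le\gamma^{r^m},$$

and (2) gives $\|1_{H\cap\Omega}\,y\|\le\gamma\|y\|$. Checking separately on $I\setminus H$, $H\cap\Omega$ and $H\setminus\Omega$, we have the entrywise bound

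$$|1_{I\setminus H}\,y-z|\le|y-z|+1_{H\cap\Omega}|y|+\gamma\frac{\|z\|}{\|y\|}|y| .$$

Taking norms proves (6). ∎

## 4. Estimating the signal

### 4.1. *One refinement step*

By (1), each unit vector $w$ defines a weighted $\ell_1$ seminorm that is dominated by the mixed norm and agrees with it at $w$. We test candidates in all these seminorms. Entries that $\pi$ samples too rarely are treated as zero, which (6) allows.

Let $\mathcal N$ be a $\gamma^2$-net of the unit sphere of $E$, with at most $(3L^2)^d$ points. Given $\pi$ and $\theta$ from Proposition 4, define for $w\in\mathcal N$

$$H_w=\{i:\nu_w(i)>\pi(i)/\theta\},\qquad y^w=1_{I\setminus H_w}\,y .$$

Note that $\pi(H_w)\le\theta$. For $u\in E$ and $\tau\ge0$, let

$$F_w(u,\tau)=\nu_w\{i:|y^w_i-u_i|>\tau|w_i|\}.$$

**Algorithm 3.** *Run the procedure of Proposition 4. Then read $y$ at $n=\lceil C_1\theta^{-2}L^3d\rceil$ independent positions $i_1,\dots,i_n$ of law $\pi$, where $C_1$ is a large absolute constant. With $\omega_w=1_{I\setminus H_w}\nu_w/\pi$, set*

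$$\hat F_w(u,\tau)=\nu_w\{i\in H_w:|u_i|>\tau|w_i|\}+\frac1n\sum_{s=1}^n\omega_w(i_s)\,\mathbf 1\{|y_{i_s}-u_{i_s}|>\tau|w_{i_s}|\}.$$

*Return a minimizer $\hat u\in E$ of*

$$\Lambda(u)=\max_{w\in\mathcal N}\int_0^\infty\big(\hat F_w(u,\tau)-\gamma\big)^+\,d\tau .$$

Each integral is a trimmed weighted sum of the numbers $|y_i^w-u_i|/|w_i|$. Hence $\Lambda$ is nonnegative, continuous and affine on each of finitely many polyhedra covering $E$, so a minimizer exists.

**Proposition 5.** *For every $y\in\mathbb R^I$ and $z\in E$, with probability at least $1-2/L$,*

$$\|\hat u-z\|\le(2+28\gamma)\|y-z\|+8\gamma\|z\| .$$

**PROOF.** We use two classical facts [7, Chapters 3 and 4]. The positivity sets of the functions in a space of dimension $V$ form a class of Vapnik–Chervonenkis dimension at most $V$. Over a class of dimension at most $V$, the expected uniform deviation of an empirical measure on $n$ samples is $O(\sqrt{V/n})$.

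Condition on $\pi$ and fix $w$. The estimate $\hat F_w$ is unbiased. The set $\{|y-u|>\tau|w|\}$ is the disjoint union of two positivity sets of functions in $E+\mathbb Ry+\mathbb R|w|$. Also, $\omega_w=\int_0^{1/\theta}\mathbf 1\{\omega_w>\sigma\}\,d\sigma$, and intersecting a class with a fixed set does not increase its dimension. Therefore

$$\mathbb E\sup_{u,\tau}|\hat F_w-F_w|=O\big(\theta^{-1}\sqrt{d/n}\big),$$

which is at most $\gamma/2$. By the bounded differences inequality, the supremum exceeds $\gamma$ with probability at most $\exp(-\gamma^2\theta^2n/2)$. After a union bound over $\mathcal N$, we may assume both (6) and

$$|\hat F_w(u,\tau)-F_w(u,\tau)|\le\gamma\qquad\text{for all }w,u,\tau,\tag{7}$$

at the price of a probability at most $2/L$.

Put $\Delta=\|y-z\|$. Using (7), (1) and (6) in turn, we obtain

$$\Lambda(\hat u)\le\Lambda(z)\le\max_w\int_0^\infty F_w(z,\tau)\,d\tau\le\max_w\|y^w-z\|\le(1+\gamma)\Delta+2\gamma\|z\|.\tag{8}$$

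Suppose that $\rho=\|\hat u-z\|>0$, and choose $w\in\mathcal N$ within $\gamma^2$ of $(\hat u-z)/\rho$. Let $\rho'=(1-\gamma)\rho$. By (1) and Markov's inequality, $|\hat u_i-z_i|>\rho'|w_i|$ on a set of $\nu_w$-measure at least $1-\gamma$. The triangle inequality on this set gives

$$F_w(\hat u,\tau)+F_w(z,\rho'-\tau)\ge1-\gamma\qquad(0\le\tau\le\rho').$$

By (7), $(\hat F_w-\gamma)^+\ge F_w-2\gamma$. Integrating over $[0,\rho']$ yields

$$\Lambda(\hat u)+\Lambda(z)\ge(1-5\gamma)\rho'\ge(1-6\gamma)\rho .$$

Together with (8) and $\gamma\le1/12$, this proves the claim. ∎

### 4.2. *The main result*

To start the iteration we use the following result of [15]. For every matrix $B$ with $d$ columns and every $0<\delta\le1/2$, there is a non-adaptive strategy that reads $O(d\log(2d/\delta))$ entries of any fixed $y$ and, with probability at least $1-\delta$, finds $x_0$ such that $\|y-Bx_0\|_1\le2\min_x\|y-Bx\|_1$.

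**Theorem 1.** *Let $m\ge1$ and $2\le r<\infty$. There are constants $C$ and $\kappa$, depending only on $m$ and $r$, with the following property. For every mixed norm with $m$ levels and exponents in $[1,r]$, every real matrix $A$ with $d$ columns, and every $0<\varepsilon<1$, there is a strategy that reads at most*

$$C\,d^{r/2}\big(\varepsilon^{-1}\log(2d)\big)^{\kappa}$$

*entries, in $O(\log^2(2d))$ rounds, such that for every $x$ and $b$, on the observation $y=Ax+b$,*

$$\mathbb P\big(\|A\hat x-Ax\|\le(2+\varepsilon)\|b\|\big)\ge1-\varepsilon .$$

*In particular, for every $y$, we have $\|y-A\hat x\|\le(3+\varepsilon)\min_x\|y-Ax\|$ with probability at least $1-\varepsilon$.*

**PROOF.** Write $z=Ax$, and take $L=\lceil C_0\varepsilon^{-1}\log(2d)\rceil$.

Choose an Auerbach basis of $E$, that is, a basis of unit vectors whose coordinate forms have norm 1. Extend these forms to forms $\phi_j$ of norm 1 on $\mathbb R^I$, and put $|f|_*=\sum_{i,j}|\phi_{j,i}|\,|f_i|$. Since the mixed norm depends only on the moduli of the entries, $|f|_*\le d\|f\|$ for all $f$. For $f\in E$, we also have $\|f\|\le\sum_j|\phi_j(f)|\le|f|_*$.

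Apply the result of [15] to this weighted $\ell_1$ seminorm. With probability at least $1-\varepsilon/2$, it gives $u_0\in E$ such that

$$\|u_0-z\|\le|u_0-z|_*\le3|b|_*\le3d\|b\| .$$

For $s=0,\dots,S-1$, where $S=\lceil\log_2(3d)\rceil+1$, apply Algorithm 3 to $y-u_s$ with fresh randomness, and add its output to $u_s$ to form $u_{s+1}$. Conditionally on the past, Proposition 5 applies with the signal $z-u_s$. Outside an event of probability at most $2S/L\le\varepsilon/2$, we therefore have for all $s$

$$\|u_{s+1}-z\|\le(2+28\gamma)\|b\|+8\gamma\|u_s-z\| .$$

Since $8\gamma\le1/2$, it follows that

$$\|u_S-z\|\le\Big(\frac{2+28\gamma}{1-8\gamma}+8\gamma\Big)\|b\|\le(2+96\gamma)\|b\|\le(2+\varepsilon)\|b\| .$$

Return any $\hat x$ with $A\hat x=u_S$. The numbers of entries and rounds follow from Proposition 4 and Algorithm 3. For the last assertion, take $x$ to be a minimizer of $\|y-Ax\|$. ∎

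**Remark 2.** *The same entries serve all penalized problems at once. Let $\Delta=\min_x\|y-Ax\|$, suppose that $\|y-A\hat x\|\le(3+\varepsilon)\Delta$, and let $\Psi\ge0$ be any penalty, such as the multilayered ones of [12]. The functionals $\|y-Ax\|+\Psi(x)$ and $\|A\hat x-Ax\|+\Psi(x)$ differ by at most $(3+\varepsilon)\Delta$, and the first is at least $\Delta$. A minimizer of the second therefore minimizes the first within a factor $7+2\varepsilon$.*

## 5. Lower bounds

Call a strategy *$M$-accurate* if, for every $y$, it achieves $\|y-A\hat x\|\le M\min_x\|y-Ax\|$ with probability at least $2/3$. Its *cost* is the largest number of entries that it may read.

**Theorem 2.** *Fix $M\ge1$. In (i) and (ii), $d$ is large enough, and $c>0$ depends only on $M$ and the exponents.*

*(i) For the $\ell_p$ norm, $1\le p<\infty$, there is a matrix with $d$ columns for which every $M$-accurate strategy has cost at least $c\,d^{\max(1,p/2)}$.*

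*(ii) For the $\ell_{p,q}$ norm, $1\le p<q<\infty$, there are a grouping and a matrix with $d$ columns for which every non-adaptive $M$-accurate strategy has cost at least $c\,d^{(p+q)/(2p)}$.*

*(iii) Let $0<\varepsilon<1$. For the $\ell_1$ norm, there is a matrix with $d$ columns such that every strategy, even one that reads all of $y$, satisfies for some $x$ and $b$*

$$\mathbb P\big(\|A\hat x-Ax\|\le(2-\varepsilon)\|b\|\big)\le\frac{2}{\varepsilon(d+1)} .$$

Part (i) is essentially known [14]. A node with one child has no effect on the norm, so (i) shows that, for any prescribed exponents $p_1,\dots,p_m$, Theorem 1 with $r=\max(2,p_1,\dots,p_m)$ has the optimal power of $d$ in the worst case over trees and matrices.

**PROOF.** We use graphs of polynomials, as in [6]. Let $n$ be a prime between $\sqrt d/2$ and $\sqrt d$. Index $n^2$ of the columns by $\mathbb F_n^2$, and let the others be zero. For $h<n$ and $K\le n^{h+1}$, the graphs $S_1,\dots,S_K$ of distinct polynomials of degree at most $h$ have $n$ points each, and any two share at most $h$ points. Let $\delta_k$ denote the $k$-th coordinate vector, and let $Q$ be the cost of the strategy.

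(i) If $p\le2$, take $K=d$ and $A=\mathrm{Id}$. If $p>2$, take $h=\lceil p\rceil$, $K=\lfloor(n/(2Mh))^p\rfloor$ and $(Ax)_k=\frac1n\sum_{i\in S_k}x_i$. In both cases $\pm\delta_k$ lies within $1/(2M)$ of the range of $A$; in the second case, use $x=\pm1_{S_k}$.

Let $y=\pm\delta_k$, with $k$ and the sign uniformly random. A successful output lies within $1/2$ of $y$. Fix the randomness of the strategy. Unless $k$ is among the positions read on the input zero, the output does not depend on the sign. The probability of success is thus at most $1/2+Q/(2K)$, so $Q\ge K/3$.

(ii) Take $h=\lceil q/p\rceil$ and $K=\lfloor(n/(16M^ph))^{q/p}\rfloor$. The $k$-th group of $Ax$ is $(x_i)_{i\in S_k}$. Choose $k$ uniformly, and let $y$ consist of independent random signs in group $k$ and zeros elsewhere.

The vector $x$ that carries these signs on $S_k$ and vanishes elsewhere fits group $k$ exactly. It leaves at most $h$ nonzero entries, of modulus 1, in each other group. Hence a successful output satisfies

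$$\|y-A\hat x\|_{p,q}^p\le M^pK^{p/q}h\le n/16 .$$

Let $N$ count the entries of group $k$ at which $|y-A\hat x|\ge1$. On success $N\le n/16$, so $\mathbb EN\le n/16+n/3$.

The positions read are independent of $y$, so on average at most $Q/K$ of them lie in group $k$. Each unread sign contributes to $N$ with conditional probability at least $1/2$. Thus $\mathbb EN\ge(n-Q/K)/2$. Comparing the two bounds gives $Q\ge5Kn/24$, which is of order $d^{(p+q)/(2p)}$.

(iii) Let $E\subset\mathbb R^{d+1}$ be the hyperplane of vectors with zero sum, and let all entries of $y$ equal $1/(d+1)$. For each $k$, we can write $y=z_k+\delta_k$ with $z_k\in E$. For $u\in E$, the vector $f=u-y$ satisfies $\|f\|_1\ge1$ and

$$\|u-z_k\|_1\ge1+\|f\|_1-2|f_k| .$$

If the left side is at most $2-\varepsilon$, then $|f_k|\ge\varepsilon\|f\|_1/2$. This holds for at most $2/\varepsilon$ indices $k$. Averaging over $k$ concludes the proof. ∎

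The next statement explains why Theorem 1 cannot be reached by preserving the norm on a weighted subset, even for the group-lasso norm $\ell_{2,1}$. As in [12], let $\|f\|_{\mathbf w;p,q}=(\sum_k(\sum_\ell w_{k,\ell}|f_{k,\ell}|^p)^{q/p})^{1/q}$, here with weights $w_{k,\ell}\ge0$.

**Proposition 6.** *Let $1\le p,q<\infty$ with $p\ne q$. Let $E$ be the space of $n\times n$ arrays of the form $(a_k+a'_\ell)$, which has dimension $2n-1$. If $M^{-1}\|f\|_{p,q}\le\|f\|_{\mathbf w;p,q}\le M\|f\|_{p,q}$ on $E$, then at least $cn^2$ weights are nonzero, where $c=c(p,q,M)>0$.*

**PROOF.** Let $V$ be the weight at a uniformly random position. Testing on indicators of rows gives $M^{-p}\le\mathbb EV\le M^p$. Testing on indicators of columns gives $M^{-q}\le\mathbb EV^{q/p}\le M^q$. Let $\alpha<\alpha'$ be the two numbers $1$ and $q/p$. Hölder's inequality gives

$$\mathbb EV^\alpha\le(\mathbb EV^{\alpha'})^{\alpha/\alpha'}\,\mathbb P(V>0)^{1-\alpha/\alpha'},$$

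which bounds $\mathbb P(V>0)$ from below. ∎

**Remark 3.** *When $p\neq q$, the residual factor $3+\varepsilon$ cannot be replaced by $1+\varepsilon$, even for $d=1$. Take two groups of $n+1$ entries, and let $A$ be the indicator of their first entries. Let $y$ equal $0$ and $1$ on these two entries, and hide one more entry equal to $1$ among the $2n$ others, the rest being zero. According to the group that hides it, $\|y-Ax\|_{p,q}^q$ equals $g(x)$ or $g(1-x)$, where $g(x)=(|x|^p+1)^{q/p}+|1-x|^q$. Since $g$ is convex and $g'(1/2)\ne0$, a sufficiently accurate minimizer reveals that group. This takes of the order of $n$ readings.*

## 6. Conclusion and open questions

For mixed norms with a fixed number of levels and finite exponents at least 1, the largest exponent alone determines the worst-case power of $d$ in the cost of constant-factor regression. The order of the exponents plays no role once the entries are chosen adaptively. Table 1 compares the three ways of sampling.

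| Norm | Adaptive | Non-adaptive | Norm-preserving weighted subset |
|---|---|---|---|
| $\ell_p$, $1\le p\le2$ (known [3,14]) | $d$ | $d$ | $d$ |
| $\ell_{p,q}$, $1\le q<p\le2$ | $d$ | $\ge d$ | $\ge d^2$ |
| $\ell_{p,q}$, $1\le p<q\le2$ | $d$ | $\ge d^{(p+q)/(2p)}$ | $\ge d^2$ |

Table 1. Worst-case number of entries at constant accuracy, up to logarithmic factors.

Several questions remain. The measures $\Pi_t$ and the net $\mathcal N$ have exponential size and the exponent $\kappa$ is large, so the strategy is not practical as it stands. We have not proved upper bounds matching the non-adaptive lower bounds, nor that the residual factor $3$ is optimal. Finally, Proposition 1 holds for any number of levels, and it is natural to ask whether the bound of Theorem 1 can be made independent of $m$.

## Appendix A. Proof of Proposition 3

The positions read by Probe do not depend on $y$, and there are at most $\lceil r\rceil^m\prod_jn_j$ of them. It remains to study the output. In A.1 and A.2 the budget is fixed, and $(Y_v,i_v)$ denotes the output of Probe$(v)$.

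### A.1. *The values are rarely too large*

We show by induction that $\mathbb EY_v^r\le\|y\|_{[v]}^r$. This is clear at a leaf. At an internal node, the induction hypothesis and $p_v\le r$ give

$$\mathbb E\Sigma=\sum_u\mathbb EY_u^{p_v}\le\|y\|_{[v]}^{p_v}.\tag{A.1}$$

The trials are independent and $r/(\lceil r\rceil p_v)\le1$. Jensen's inequality therefore gives

$$\mathbb EY_v^r=\Big(\mathbb E\,\Sigma^{r/(\lceil r\rceil p_v)}\Big)^{\lceil r\rceil}\le\|y\|_{[v]}^r .$$

### A.2. *A set covered by the budget is reached*

Say that the budget *covers* a leaf $i$ if $\nu(i)>0$ and $\nu(u|v)\le n_j\pi(u|v)$ for each edge from $v$ to $u$ on the path to $i$, where $j$ is the height of $v$.

Let $H$ be a set of covered leaves, and put $a_v=\nu(H|v)$. Define $c_0=0$ and $c_j=\lceil r\rceil(2(r+3)c_{j-1}+12)$. We claim that, for every node $v$ of height $j$ lying above or at a leaf of $H$,

$$\mathbb P\Big(Y_v\ge(a_v/2)^{c_j}\|y\|_{[v]}\ \text{ and }\ i_v\in H\Big)\ge(a_v/2)^{c_j}.\tag{A.2}$$

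This is clear for $j=0$. For $j\ge1$, normalize $\|y\|_{[v]}=1$, and write $a=a_v$ and $\psi=(a/4)^{c_{j-1}}$. Let $U$ be the set of children with $a_u\ge a/2$. Then $\nu(U|v)\ge a/2$. Each $u\in U$ lies above or at a covered leaf, so $\nu(u|v)\le n_j\pi(u|v)$.

In one trial, call the draw $s$ *good* if $u_s\in U$, $Y_s\ge\psi\|y\|_{[u_s]}$ and $i_s\in H$. Set

$$\zeta_s=\mathbf 1\{s\text{ is good}\}\,\frac{\nu(u_s|v)}{n_j\pi(u_s|v)},\qquad Z=\sum_s\zeta_s,\qquad\mu=\mathbb EZ .$$

The $\zeta_s$ are independent, lie in $[0,1]$, and satisfy $\xi_s\ge\psi^r\zeta_s$. The induction hypothesis gives $\psi a/2\le\mu\le1$.

Since $\mathbb EZ^2\le\mu+\mu^2\le2\mu$, the Paley–Zygmund inequality gives $\mathbb P(Z\ge\mu/2)\ge\mu/8$. By (A.1), $\mathbb P(\Sigma>16/\mu)\le\mu/16$. So with probability at least $\mu/16$, the good draws have total weight at least $\psi^r\mu/2$ while $\Sigma\le16/\mu$. In that case a good draw is selected with probability at least $\psi^r\mu^2/32$.

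It follows that, with probability at least

$$\chi:=\psi^{r+3}a^3/2^{12}\ge(a/2)^{2(r+3)c_{j-1}+12},$$

the trial has value at least $\chi$ and its leaf lies in $H$. All the trials do so with probability at least $\chi^{\lceil r\rceil}$, which proves (A.2).

### A.3. *Choice of the budget*

Take $c=c_m$. For a leaf $i$ with $\nu(i)>0$, let $\rho_j$ be the ratio $\nu(u|v)/\pi(u|v)$ on the edge of its path that leaves height $j$. Then $\prod_j\rho_j=\nu(i)/\pi(i)$. For each $j$, the leaves with $\rho_j<\eta$ have $\nu$-measure at most $\eta$. It is therefore enough to show that $\nu(H)\le\eta$, where

$$H=\{i:\nu(i)\le J\pi(i),\ \ \lambda(i)<\beta\nu(i),\ \ \rho_j\ge\eta\text{ for all }j\}.$$

For $i\in H$, let $n_j$ be the least element of $\{1,2,4,\dots\}$ that is at least $\rho_j$. Then $n_j\le2\rho_j/\eta$, so $(n_1,\dots,n_m)$ is an allowed budget, and it covers $i$.

There are at most $L^m$ budgets. If $\nu(H)>\eta$, one of them covers a subset of $H$ of measure at least $\eta/L^m$. Applying (A.2) at the root gives

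$$\lambda(H)\ge L^{-m}\big(\eta/(2L^m)\big)^{c}\ge\beta .$$

This contradicts $\lambda(H)<\beta\nu(H)\le\beta$. ∎
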